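# The Optimal Cost of Learning to Flock with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study double-integrator agents that run a rigidity-based flocking law while learning unknown forces drawn from a known Gaussian process (GP) prior. The agents are driven by white noise of intensity $\sigma$ and observe their states continuously. The regret is the expected integrated square of the difference between the acting force and the ideal flocking force. We solve this dual control problem exactly: the least regret up to time $T$ is $-2\sigma^2\log\mathbb E\,e^{-\gamma_T}$, where $\gamma_T$ is the information gain along the ideal flock. For velocity-dependent forces with a Matérn or squared exponential kernel, this value grows sublinearly. We find its asymptotics, including the constant, and a decentralized law that attains them when the horizon is known. For the same forces, the usual law that only subtracts the posterior mean has sublinear regret in the plane and linear regret in space. For Matérn forces that also depend on position, we determine the optimal order of growth. No compact state domain is assumed.

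## I. Introduction

Reynolds' rules of cohesion, separation and alignment [1] are the basis of most decentralized flocking laws [2]. If the interaction graph is rigid, a potential on the inter-agent distances and a velocity consensus term stabilize a prescribed shape and leave the common velocity free [3], [4].

Real agents are also subject to forces that are hard to model. Gamonal, Beckers, Pappas and Colombo [5] proposed that each agent learn its own force with a GP and subtract the posterior mean from the flocking law. They state an ultimate error bound in probability, on a compact set and with finitely many data updates. Related GP controllers appear in [6]–[8], and regret upper bounds for learning nonlinear dynamics in [9], [10].

A flock does not stay in a compact set. Its common velocity has no restoring force, so noise keeps carrying the agents to states where they have no data. This raises two questions. How small can the cost of learning be, over all controllers? Does subtracting the posterior mean achieve it?

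These are questions of dual control [11], since the input determines both the motion and what is learned. Exact solutions are known for special models with finitely many unknown parameters, e.g. [12]–[14]. For GP models, the Bellman equation on beliefs is derived in [15], and approximate dual control is developed in [16]. We know of no earlier exact solution with nonlinear dynamics and a nonparametric prior. Our results are the following.

1. Theorem 1 gives the least Bayesian regret and the optimal controller, which is centralized, for every horizon. This controller also transfers every probability bound of the ideal flock to each fixed force in the reproducing kernel Hilbert space (RKHS). The factor lost in the transfer is the smallest possible.
2. Theorem 2 gives the sharp long-time asymptotics for velocity-dependent forces and a class of stationary kernels. The least regret is of order $T^{d(\nu+1)/(d(\nu+1)+2\nu)}$ for Matérn smoothness $\nu$, and $T^{d/(d+2)}\log T$ for the squared exponential kernel. Decentralization costs nothing to leading order.
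3. Theorem 3 gives the optimal order for Matérn forces that depend on position and velocity.
4. Theorem 4 shows that the law of [5], with learning continued forever, is polynomially worse in all these cases. For velocity-dependent forces its regret per unit time tends to zero if $d=2$, but not if $d=3$.

Our model differs from that of [5] in two ways. The noise acts on the dynamics rather than on the training labels, and sampling is continuous. Regret lower bounds refer to the average over the prior.

The proof of Theorem 1 combines the relation between filtering error and information [17], the entropy cost of a drift [18], [19], and the equalizer argument of universal prediction [20], [21]. Entropy was connected with dual control in [22]. The variational problem of Theorem 2, and its scaling, are those of Donsker and Varadhan [23] and of Biskup and König [24], who treat independent obstacles and potentials. The new difficulty is that the information gain is a nonlocal functional of the path.

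Sections II and III describe the network and the learning model. Section IV solves the control problem, Section V treats long horizons, and Section VI gives examples.

**Notation:** $c,C$ are positive constants, independent of $T$, that may change between lines. We write $g\asymp h$ if $cg\le h\le Cg$ for large $T$. The time average of an expectation is $\mathsf{Av}[g]=T^{-1}\mathbb E\int_0^Tg\,dt$. Relative entropy is denoted by $\mathrm{KL}$.

## II. Agents in a network

Consider $n\ge2$ agents in $\mathbb R^d$, $d\in\{2,3\}$, with states $p_i=(q_i,v_i)$ and a fixed initial condition. They interact over a graph $\mathbb G$.

**Assumption 1.** $\mathbb G$ is undirected, static and connected.

Each edge has a distance error $e_{ij}=\|q_i-q_j\|^2-d_{ij}^2$. The rigidity matrix is $R=\frac12\partial e/\partial q$, and $V=\frac14\|e\|^2$ has gradient $R^\top e$. Let $\mathcal L$ be the graph Laplacian tensored with $I_d$, and $\lambda_2>0$ its least nonzero eigenvalue. The flocking law of [3], [4] is
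$$u^0=-\mathcal Lv-R^\top e .$$
With a standard Brownian motion $B$ and a *steering term* $a$, consider
$$dq=v\,dt,\qquad dv=(u^0+a)\,dt+\sigma\,dB. \tag{1}$$
The *ideal flock* is the case $a=0$. Its law on paths over $[0,T]$ is $\mathrm P^0$.

Let $\bar q,\bar v$ be the means over the agents, and put $\tilde q_i=q_i-\bar q$ and $\delta_i=v_i-\bar v$. Itô's formula gives
$$d\big(V+\tfrac12\|\delta\|^2\big)=\big(-\delta^\top\mathcal L\delta+\delta^\top a+\tfrac12\sigma^2d(n-1)\big)dt+\sigma\delta^\top dB. \tag{2}$$
Hence, for $T\ge1$,
$$\delta^\top a\le\tfrac12\lambda_2\|\delta\|^2\quad\Longrightarrow\quad\mathsf{Av}\|\delta\|^2\le C. \tag{3}$$
If $a$ is a globally Lipschitz function of the state, the Lyapunov function $V+\frac12\|p\|^2$ shows that (1) does not explode.

Under $\mathrm P^0$, $\bar v$ is a Brownian motion with variance $\sigma^2/n$ per unit time. The *internal path* $(\tilde q,\delta)$ solves a closed equation driven by the orthogonal part of $B$, so it is independent of $\bar v$. The filtration $(\mathcal F_t)$ of the state is the one generated by $B$.

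## III. Modeling the unknown dynamics with Gaussian processes

The true agents obey
$$dq_i=v_i\,dt,\qquad dv_i=\big(u_i+f_i(p_i)\big)dt+\sigma\,dW_i, \tag{4}$$
where the $W_i$ are independent Brownian motions and $f=(f_1,\dots,f_n)$ is unknown.

**Assumption 2.** Under the prior $\Pi$, the $dn$ components of $f$ are independent centered GPs with continuous sample paths and a bounded continuous kernel $k$.

A *controller* is a progressively measurable function $u$ of the whole state path with $\int_0^T\|u\|^2dt<\infty$, $\mathrm P^0$-a.s. Its *residual* is $\rho^f=u+f(p)-u^0$. On the path space, with $B$ as in (1) for $a=0$, put
$$Z_t(\rho)=\exp\Big(\frac1\sigma\int_0^t\rho^\top dB-\frac1{2\sigma^2}\int_0^t\|\rho\|^2ds\Big).$$
Let $H$ be the product of $dn$ copies of the RKHS of $k$. We call $u$ *admissible* if $\mathbb E^0Z_T(\rho^f)=1$ for all $f\in H$ and for $\Pi$-almost all $f$. By Girsanov's theorem, $\mathrm P^{u,f}=Z_T(\rho^f)\mathrm P^0$ is then the law of a non-exploding weak solution of (4). The *regret* is
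$$\mathcal R_T(u)=\int\mathbb E^{u,f}\Big[\int_0^T\|\rho^f\|^2dt\Big]\Pi(df).$$

**Remark 1.** The residual is the term that perturbs the Lyapunov inequality in [5]. A controller that knows $f$ makes it zero. The regret also equals $2\sigma^2$ times the prior mean of $\mathrm{KL}(\mathrm P^{u,f}\|\mathrm P^0)$, so it measures how far the actual closed loop is from the ideal flock.

Let $\Phi_t:H\to\mathbb R^{dn}$ be evaluation at $p(t)$, and define
$$A_t=\sigma^{-2}\!\int_0^t\Phi_s^*\Phi_s\,ds,\qquad \zeta_t=\sigma^{-2}\!\int_0^t\Phi_s^*(dv-u\,ds),$$
$$\mu_t=(I+A_t)^{-1}\zeta_t,\qquad\gamma_t=\tfrac12\log\det(I+A_t).$$
Thus $\mu_t$ is GP regression on the labels $\dot v_i-u_i$ with continuous sampling. Its block $\mu_{i,t}$ uses only the data of agent $i$. The information gain satisfies $0\le\gamma_t\le\frac12\operatorname{tr}A_t\le Ct$.

Every controller can be written as
$$u=u^0-\mu_t(p)+a. \tag{5}$$
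Conversely, each progressive $a$ with $\int_0^T\|a\|^2dt<\infty$ determines a controller, since (5) turns the definition of $\zeta$ into a linear equation with bounded coefficients. The choice $a=0$ is the *certainty-equivalent* law of [5].

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $u$ be given by (5). For $f\in H$,*
$$Z_t(\rho^f)=Z_t(a)\exp\Big(\gamma_t+\tfrac12\|f\|_H^2-\tfrac12\big\langle f-\mu_t,(I+A_t)(f-\mu_t)\big\rangle_H\Big). \tag{6}$$
*The controller is admissible if and only if $\mathbb E^0Z_T(a)=1$. In that case the path law averaged over the prior is $\bar{\mathrm P}=Z_T(a)\mathrm P^0$, the path solves (1) under $\bar{\mathrm P}$, and*
$$\mathcal R_T(u)=\bar{\mathbb E}\int_0^T\|a\|^2dt+2\sigma^2\,\bar{\mathbb E}\gamma_T. \tag{7}$$

*Proof:* Put $g=u-u^0$, so that $dv-u\,dt=\sigma dB-g\,dt$. Expanding the exponent gives
$$Z_t(\rho^f)=Z_t(g)\exp\big(\langle f,\zeta_t\rangle_H-\tfrac12\langle f,A_tf\rangle_H\big). \tag{8}$$
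Let $J_t=\frac12\langle\zeta_t,\mu_t\rangle_H$. We have
$$2\sigma^2\dot\gamma_t=\operatorname{tr}\Phi_t(I+A_t)^{-1}\Phi_t^*, \tag{9}$$
and this trace cancels the Itô correction of $J$:
$$d(J-\gamma)=\sigma^{-2}\mu_t(p)^\top(\sigma dB-g\,dt)-\tfrac12\sigma^{-2}\|\mu_t(p)\|^2dt.$$
Therefore $Z_t(g)e^{J_t-\gamma_t}=Z_t(a)$. Completing the square in (8) gives (6).

A sample of $\Pi$ is a series $\sum_j\xi_jh_j$, with $(h_j)$ an orthonormal basis of $H$ and $\xi_j$ independent standard normals. Formula (8) holds for it term by term, and $A_t$ has finite trace. Gaussian integration gives
$$\int Z_t(\rho^f)\,\Pi(df)=Z_t(g)e^{J_t-\gamma_t}=Z_t(a).$$
It also shows that the posterior is Gaussian, with mean $\mu_t$ and covariance $(I+A_t)^{-1}$.

By Fubini's theorem, $\mathbb E^0Z_T(a)=1$ if and only if $\mathbb E^0Z_T(\rho^f)=1$ for almost all $f$. In that case (6) bounds the local martingale $Z(\rho^f)$, $f\in H$, by a constant times the martingale $Z(a)$. So it is a martingale too. The statements on $\bar{\mathrm P}$ follow from Fubini's and Girsanov's theorems.

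Finally, given $\mathcal F_t$, the residual has mean $a$ and total variance (9). Integrating over time gives (7). ∎

## IV. Optimal online learning for flocking control

Define
$$\Lambda_T=-\log\mathbb E^0e^{-\gamma_T}.$$
The martingale $\mathbb E^0[e^{\Lambda_T-\gamma_T}\mid\mathcal F_t]$ is bounded and positive. By martingale representation it equals $Z_t(a^*)$ for a progressive $a^*$. Let $u^*$ be the controller (5) with $a=a^*$. It is admissible by Lemma 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T>0$.*

*(I) The least regret of an admissible controller is $2\sigma^2\Lambda_T$. It is attained by $u^*$ and, up to null sets, by no other controller.*

*(II) For every $f\in H$ and every event $E$ of the path space,*
$$\mathrm P^{u^*,f}(E)\le e^{\Lambda_T+\|f\|_H^2/2}\,\mathrm P^0(E). \tag{10}$$

*(III) No admissible controller satisfies (II) with a smaller number in place of $\Lambda_T$.*

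**Remark 2.** The optimal law does not probe. It reweights the ideal flock toward paths on which there is little to learn. Certainty equivalence is optimal exactly when $\gamma_T$ is a.s. constant under $\mathrm P^0$.

*Proof:* Let $\mathrm P^*=e^{\Lambda_T-\gamma_T}\mathrm P^0$. By [18], $\bar{\mathbb E}\int_0^T\|a\|^2dt=2\sigma^2\mathrm{KL}(\bar{\mathrm P}\|\mathrm P^0)$, where both sides may be infinite. Since $\gamma_T$ is bounded, (7) becomes
$$\mathcal R_T(u)=2\sigma^2\big(\Lambda_T+\mathrm{KL}(\bar{\mathrm P}\|\mathrm P^*)\big).$$
The last term vanishes exactly when $Z_T(a)=Z_T(a^*)$, that is, when $a=a^*$. This proves (I).

For $u^*$ we have $Z_T(a^*)=e^{\Lambda_T-\gamma_T}$, so the information gain cancels in (6). Hence $Z_T(\rho^f)\le e^{\Lambda_T+\|f\|_H^2/2}$ on almost every path, which is (II).

Suppose that $u$ satisfies (II) with a number $\Lambda$. Then, almost surely, $Z_T(\rho^f)\le e^{\Lambda+\|f\|_H^2/2}$ for all $f$ in a countable dense subset of $H$. Letting $f$ approach $\mu_T$ in (6) gives $Z_T(a)\le e^{\Lambda-\gamma_T}$. Taking expectations yields $1\le e^{\Lambda-\Lambda_T}$, which is (III). ∎

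Inequality (10) applies to collisions, to loss of shape, or to any other event. For rigid formations it gives an error bound that holds from time zero.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $(\mathbb G,q^*)$ be infinitesimally and minimally rigid, with $e(q^*)=0$. There are $c,C,\epsilon_0>0$, depending only on this framework, such that the following holds. If $\epsilon\le\epsilon_0$ and $\|q(0)-q^*\|+\|\delta(0)\|\le c\epsilon$, then for every $f\in H$,*
$$\mathrm P^{u^*,f}\Big\{\sup_{t\le T}\|(e,\delta)\|\ge\epsilon\Big\}\le C(1+T)\exp\Big(\Lambda_T+\tfrac12\|f\|_H^2-\frac{c\epsilon^2}{\sigma^2}\Big).$$
*Moreover, $\sigma^2\Lambda_T\to0$ as $\sigma\to0$ with $T$ fixed.*

*Proof:* For small $\epsilon_0$, rigidity gives $RR^\top\succeq cI$ on the component of $\{\|e\|\le\epsilon_0\}$ that contains $q^*$. On this component, for small $\varepsilon>0$, the function
$$U=V+\tfrac12\|\delta\|^2+\varepsilon\,\delta^\top\nabla V$$
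is comparable to $\|(e,\delta)\|^2$. Under $\mathrm P^0$ its drift is the drift in (2) plus
$$\varepsilon\big(\delta^\top\nabla^2V\delta-\nabla V^\top\mathcal L\delta-\|\nabla V\|^2\big).$$
So its drift is at most $-cU+C\sigma^2$, and its quadratic variation has rate at most $C\sigma^2U$. For small $c'$, the drift of $e^{c'U/\sigma^2}$ is therefore bounded above by a constant. Optional stopping bounds the $\mathrm P^0$-probability of the event by $C(1+T)e^{-c\epsilon^2/\sigma^2}$. Now apply (10).

For the last claim, let $P_j$ project onto the first $j$ basis vectors of $H$. Fischer's determinant inequality gives
$$2\sigma^2\gamma_T\le j\sigma^2\log(1+C/\sigma^2)+\int_0^T\operatorname{tr}\Phi_t(I-P_j)\Phi_t^*\,dt.$$
The integrand is bounded and tends to zero as $j\to\infty$, uniformly on compact sets of states by Dini's theorem. By (2), $\sup_{t\le T}\|p(t)\|$ is bounded in probability, uniformly in $\sigma\le1$. Hence $\sigma^2\Lambda_T\le\sigma^2\mathbb E^0\gamma_T\to0$. ∎

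## V. The cost of learning over long horizons

From now on $\sigma$ is fixed. The force on agent $i$ depends on $x_i\in\mathbb R^{d'}$, where either $x_i=v_i$ and $d'=d$, or $x_i=p_i$ and $d'=2d$.

**Assumption 3.** $k(x,y)=(2\pi)^{-d'}\int S(\omega)e^{\mathrm i\omega\cdot(x-y)}d\omega$, where $S$ is positive, continuous, integrable and radially nonincreasing. The function
$$\Gamma(y)=(2\pi)^{-d'}\int\log\big(1+yS(\omega)/\sigma^2\big)\,d\omega$$
is regularly varying with index $\alpha\in[0,1)$. That is, $\Gamma(\ell y)/\Gamma(\ell)\to y^\alpha$ as $\ell\to\infty$, for each $y>0$.

**Remark 3.** A Matérn kernel of smoothness $\nu>0$ has $\Gamma(y)\sim cy^\alpha$ with $\alpha=d'/(2\nu+d')$. The squared exponential kernel has $\Gamma(y)\sim c(\log y)^{1+d'/2}$ and $\alpha=0$.

The function $\Gamma$ is concave, increasing and unbounded, and $\Gamma(y)/y\to0$ as $y\to\infty$. Also $\Gamma(y)\le\kappa y$, where $\kappa=k(0,0)/\sigma^2$.

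For a finite measure $m$, let $D(m)=\log\det(I+\sigma^{-2}K_m)$, where $K_m$ is the integral operator of $k$ on $L^2(m)$. If $m_i$ is the occupation measure of $x_i$ on $[0,T]$, then
$$\gamma_T=\frac d2\sum_{i=1}^nD(m_i).$$

### A. Local bounds for the information gain

**Lemma 2.** *Let Assumption 3 hold.*

*(I) $D(w\,dx)\ge\int\Gamma(w)\,dx$ for every integrable $w\ge0$.*

*(II) For each $\epsilon>0$ there is a Schwartz probability density $\eta$ such that $D(m)\le(1+\epsilon)\int\Gamma(m*\eta)\,dx$ for every finite measure $m$.*

*Proof:* (I) Let $X\succeq0$ and $Y\succ0$ be matrices with orthonormal eigenvectors $\phi_i,\psi_j$ and eigenvalues $x_i,y_j$. The Golden–Thompson inequality $\operatorname{tr}e^{-s(X+Y)}\le\operatorname{tr}e^{-sX}e^{-sY}$ [25] gives
$$\log\det(I+Y^{-1}X)=\int_0^\infty\operatorname{tr}\big(e^{-sY}-e^{-s(X+Y)}\big)\frac{ds}s\ge\sum_{i,j}|\langle\phi_i,\psi_j\rangle|^2\log\Big(1+\frac{x_i}{y_j}\Big).$$
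Both sides of (I) are Lipschitz in $L^1$, so we may take $w$ continuous with compact support. Work on a periodic grid of mesh $h$ and period $L$. Let $X$ be multiplication by $w$ and $Y^{-1}$ the Fourier multiplier $S/\sigma^2$.

All the squared overlaps equal $(h/L)^{d'}$, so the right side is a Riemann sum for $\int\Gamma(w)$. The entries of $Y^{-1}$ are $h^{d'}\sigma^{-2}$ times Riemann sums for $k$, which converge locally uniformly as $h\to0$ and $L\to\infty$. By Fredholm's series and Hadamard's bound on its terms, the left side converges to $D(w\,dx)$.

(II) We use a frame of the type in [26]. Fix small $\epsilon,h>0$. Choose a smooth real $\hat\psi$, supported in the centered open cube of side $(1+\epsilon)h$, with $\sum_{j\in\mathbb Z^{d'}}\hat\psi(\omega-hj)^2=1$. Its inverse Fourier transform satisfies $\|\psi\|_2^2=(h/2\pi)^{d'}$.

Let $S_j$ be the supremum of $S$ on the support of $\hat\psi(\cdot-hj)$, and let $b=2\pi/((1+\epsilon)h)$. The spectral density $\sum_jS_j\hat\psi(\cdot-hj)^2$ dominates $S$. By Poisson summation, for any shift $z$ its kernel is $\sum_{j,l}g_{jl}(x)\overline{g_{jl}(y)}$, where
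$$g_{jl}(x)=(S_jb^{d'})^{1/2}e^{\mathrm ihj\cdot x}\psi(x-z-bl).$$
With $\eta(x)=|\psi(-x)|^2/\|\psi\|_2^2$ we have $\int|g_{jl}|^2dm\le S_j\,(m*\eta)(z+bl)$. Apply Hadamard's inequality to the Gram matrix of the $g_{jl}$ and average over $z\in[0,b]^{d'}$. This gives
$$D(m)\le(1+\epsilon)^{d'}\int\tilde\Gamma(m*\eta),\qquad\tilde\Gamma(y)=\Big(\frac h{2\pi}\Big)^{d'}\sum_j\log(1+yS_j/\sigma^2).$$
On the cube of side $h$ centered at $hj$, monotonicity gives $S_j\le S((1-\epsilon)\omega)$ whenever $\|\omega\|\ge Ch/\epsilon$. Hence
$$\tilde\Gamma(y)\le(1-\epsilon)^{-d'}\Gamma(y)+C(h/\epsilon)^{d'}\log(1+yS(0)/\sigma^2).$$
The last logarithm is at most $C\Gamma(y)$, because $S\ge cS(0)$ on the unit ball. Take $h$ small and rename $\epsilon$. ∎

Occupation measures are singular, so Lemma 2(I) does not apply to them directly. The next lemma removes this obstacle.

Divide $[0,T]$ into blocks of length $\tau$. We assume that $T$ is a multiple of $\tau$, which changes $\gamma_T$ only by $O(1)$. Let $\mathcal G$ be generated by the internal path and by the mean $\bar x$ at the ends of the blocks.

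Under $\mathrm P^0$ and given $\mathcal G$, the blocks are independent and $x_i(t)$ is Gaussian. Its covariance depends only on $t$ modulo $\tau$ and is nonsingular inside a block. Let $w_i$ be the density of $\mathbb E^0[m_i\mid\mathcal G]$.

**Lemma 3.** *Let Assumptions 1–3 hold and let $\tau'=dn\kappa\tau\le\frac14$. Then*
$$\mathbb E^0[e^{-\gamma_T}\mid\mathcal G]\le\exp\Big(-(1-2\tau')\frac d2\sum_i\int\Gamma(w_i)\Big).$$

*Proof:* All expectations are conditional on $\mathcal G$. Write $A=A_T=\sum_jA^j$, with one term per block. The $A^j$ are independent and have trace $\tau'$. Put $\Delta(A)=\log\det(I+A)$.

We first use a leave-one-out argument, as for GP learning curves [27]. For $s\in[0,1]$ we have $I+sA\preceq(1+\tau')(I+s(A-A^j))$. Independence and the operator convexity and monotonicity of the inverse give
$$\mathbb E\operatorname{tr}(I+sA)^{-1}A^j\ge(1+\tau')^{-1}\operatorname{tr}(I+s\mathbb EA)^{-1}\mathbb EA^j.$$
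Summing over $j$ and integrating over $s$ yields $\mathbb E\Delta(A)\ge\Delta(\mathbb EA)/(1+\tau')$.

Next, $\Delta(X+A^j)-\Delta(X)$ is nonincreasing in $X\succeq0$. Thus $\Delta(A)-\Delta(A-A^j)\in[0,\tau']$, and by telescoping these differences sum to at most $\Delta(A)$. So $Y=\Delta(A)/\tau'$ is a self-bounding function of independent variables. Such functions satisfy $\log\mathbb Ee^{\lambda Y}\le(e^\lambda-1)\mathbb EY$ for all real $\lambda$ [28, Theorem 6.12]. With $\lambda=-\tau'/2$,
$$\log\mathbb Ee^{-\gamma_T}\le-\tfrac12(1-\tau'/4)\,\mathbb E\Delta(A)\le-\tfrac12(1-2\tau')\Delta(\mathbb EA).$$
Finally, $\Delta(\mathbb EA)=d\sum_iD(w_i\,dx)$, and Lemma 2(I) applies. ∎

### B. Velocity-dependent forces

Define $r=r_T$, $\ell=T/r^d$ and $N=N_T$ by
$$N=\frac{\sigma^2T}{nr^2}=dn\,r^d\,\Gamma(\ell). \tag{11}$$
This says that $r^2$ is a fixed multiple of the increasing function $\ell/\Gamma(\ell)$. So the solution is unique, $r,\ell\to\infty$, and $r^d=o(N)$. Put
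$$\chi=\inf\Big\{\int_{\mathbb R^d}\big(\|\nabla\phi\|^2+\phi^{2\alpha}\big):\ \phi\in H^1(\mathbb R^d),\ \phi\ge0,\ \|\phi\|_2=1\Big\},$$
where $\phi^0$ means the indicator of $\{\phi>0\}$. We have $\chi>0$, by the embedding $H^1\subset L^4$ and the bound $1\le t^{2-2\alpha}\int\phi^{2\alpha}+t^{-2}\int\phi^4$ for large $t$.

**Theorem 2.** *Let Assumptions 1–3 hold with $x_i=v_i$. As $T\to\infty$,*
$$\min_u\mathcal R_T(u)=(1+o(1))\,\sigma^2\chi N_T.$$
*For each $\epsilon>0$ there is a compactly supported profile $\phi$ such that the law*
$$u_i=u_i^0-\mu_{i,t}(v_i)+\frac{\sigma^2}{2nr}(\nabla\log\pi)\Big(\frac{v_i}r\Big),\qquad\pi=\phi^2*\mathcal N\big(0,(\log r)^{-2}I\big), \tag{12}$$
*has regret at most $\sigma^2(\chi+\epsilon)N_T$ for all large $T$.*

**Remark 4.** Law (12) is decentralized. Besides $n,\sigma,k$ and $T$, agent $i$ needs only its own data and the relative measurements in $u_i^0$. The added term keeps the velocities in a ball of radius of order $r_T\ll\sqrt T$.

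*Proof:* Steps 1–3 show that $\liminf\Lambda_T/N\ge\chi/2$. Steps 4 and 5 analyze (12). Together with Theorem 1(I), this proves the theorem.

**Step 1: reduction to histograms.** Call $F$ a *minorant* if it is concave, nondecreasing, bounded and piecewise linear with finitely many pieces, with $F(0)=0$ and $F(y)\le y^\alpha$. Fix a minorant $F$, a number $L>0$ and $\epsilon\in(0,\frac12)$. For large $T$,
$$\Gamma(\ell y)\ge(1-\epsilon)\Gamma(\ell)F(y)\qquad\text{for all }y\ge0.$$
Indeed, this holds at the breakpoints by regular variation, and elsewhere by concavity and monotonicity of $\Gamma$.

Apply Lemma 3 with $2\tau'=\epsilon$, and partition $\mathbb R^d$ into cubes $Q$ of side $b$. The function $w_i$ is a time integral of Gaussian densities with periodic covariance. So there is $b_0>0$, independent of $T$, such that for $b\le b_0$, averaging $w_i$ over each cube changes it by at most $\epsilon T/\operatorname{Lip}F$ in $L^1$. Choose $b\in[b_0/2,b_0]$ with $Lr/b$ an integer.

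The average of $w_i$ over $Q$ is $b^{-d}\mathbb E^0[m_i(Q)\mid\mathcal G]$. Using (11) and Jensen's inequality, first for $F$ and then for the exponential, we get
$$\mathbb E^0e^{-\gamma_T}\le e^{\epsilon N}\,\mathbb E^0\exp\Big(-\frac N{2n}\sum_i\int F_\epsilon(h_i)\Big). \tag{13}$$
Here $F_\epsilon=(1-\epsilon)^2F$, and $h_i(y)=m_i(Q)/(\ell b^d)$ for $ry\in Q$. Thus $h_i$ is the normalized histogram of $v_i/r$.

**Step 2: an eigenvalue bound.** Fold the $h_i$ onto the torus $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$. Since $F_\epsilon$ is subadditive, (13) remains true. Rescale time by setting
$$X_s=\bar v(sT/N)/r,\qquad\xi_i(s)=\delta_i(sT/N)/r,\qquad0\le s\le N.$$
By (11), $X$ is a standard Brownian motion under $\mathrm P^0$. It is independent of $\xi$, which we now condition on.

Write $F_\epsilon(y)=\min_j(g_jy+c_j)$ with $g_j,c_j\ge0$. Choosing a minimizing pair in each cell gives
$$\int F_\epsilon(h_i)=\frac1N\int_0^Ng^i(X_s+\xi_i(s))\,ds+\int_{\mathbb T_L}c^i$$
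for step functions $g^i,c^i$. There are $e^{O(r^d)}=e^{o(N)}$ possible choices of these functions, and we sum over them.

For a fixed choice, let $U_s(x)=\frac1{2n}\sum_ig^i(x+\xi_i(s))$, and let $\lambda_s$ be the least eigenvalue of $-\frac12\Delta+U_s$ on $\mathbb T_L$. The density of $X_1$ is bounded. The $L^2$ estimate for the Feynman–Kac equation therefore gives
$$\mathbb E\exp\Big(-\int_0^NU_s(X_s)\,ds\Big)\le C\exp\Big(-\int_1^N\lambda_s\,ds\Big).$$
For every function $\phi$ and every shift $\xi$ we have $g^i(x+\xi)\phi(x)^2+c^i(x+\xi)\ge F_\epsilon(\phi(x)^2)$. Hence, whatever the internal path is,
$$\lambda_s+\frac1{2n}\sum_i\int c^i\ge\frac{(1-\epsilon)^2}2\chi_{L,F},\qquad\chi_{L,F}=\inf_{\|\phi\|_2=1}\int_{\mathbb T_L}\big(\|\nabla\phi\|^2+F(\phi^2)\big).$$
Insert this in (13) and let $\epsilon\to0$. We obtain $\liminf\Lambda_T/N\ge\chi_{L,F}/2$.

**Step 3: removing the torus.** Given $\varepsilon>0$, take a minorant with $F(y)\ge(1-\varepsilon)y^\alpha$ on $[\varepsilon,1/\varepsilon]$. Let $\phi\ge0$ be a competitor for $\chi_{L,F}$ with value at most $\chi$. If there is none, then $\chi_{L,F}\ge\chi$ and we are done.

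Let $0\le\vartheta\le1$ be supported in one period cube and equal to one outside a boundary layer of width $\sqrt L$, with $\|\nabla\vartheta\|\le CL^{-1/2}$. By averaging, we can translate the cube so that the layer has $\phi^2$-mass at most $CL^{-1/2}$. On $\mathbb R^d$, put
$$\psi=\min\{(\vartheta\phi-\sqrt\varepsilon)_+,\ \varepsilon^{-1/2}\}.$$
Then $\|\nabla\psi\|_2\le\|\nabla\phi\|_2+CL^{-1/2}$ and $(1-\varepsilon)\int\psi^{2\alpha}\le\int F(\phi^2)$. The two truncations remove little mass:
$$\int\min(\phi^2,\varepsilon)\le\frac\varepsilon{F(\varepsilon)}\int F(\phi^2)\le C\varepsilon^{1-\alpha},\qquad\int(\vartheta\phi-\varepsilon^{-1/2})_+^2\le\varepsilon\|\vartheta\phi\|_4^4\le C\varepsilon.$$
So $\|\psi\|_2\to1$, uniformly in $\phi$, as $L\to\infty$ and $\varepsilon\to0$. Testing $\chi$ with $\psi/\|\psi\|_2$ gives $\sup_{L,F}\chi_{L,F}\ge\chi$.

**Step 4: the steering cost of (12).** By symmetric rearrangement and truncation, $\chi$ is approached by bounded, radially nonincreasing $\phi$ whose support is a ball. Fix such a $\phi$, with support radius $\varrho$. Put $\varsigma=1/\log r$ and $\beta=\frac12\nabla\log\pi$. Differentiating the Gaussian convolution gives
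$$\beta(x)=\frac{M(x)-x}{2\varsigma^2},\qquad\|M\|\le\varrho,\qquad\operatorname{Lip}\beta\le C\varsigma^{-4}.$$
The steering term in (12) has Lipschitz constant $O(r^{-2}\varsigma^{-4})=o(1)$. Thus (12) is admissible, and (3) applies under $\bar{\mathrm P}$. With $X$ and $\xi_i$ as in Step 2,
$$dX=\frac1n\sum_i\beta(X+\xi_i)\,ds+d\tilde B,\qquad\mathsf{Av}\|\xi_i\|^2\le Cr^{-2},$$
for a standard Brownian motion $\tilde B$. The drift is $(\bar M-X)/(2\varsigma^2)$ with $\|\bar M\|\le\varrho$. For large $T$, variation of constants gives
$$\|X_s\|\le\varrho+\|O_s\|, \tag{14}$$
where $O_s$ is centered Gaussian with covariance at most $\varsigma^2I$.

We compare the time-averaged law of $\|X\|$ with $\pi$. For a bounded continuous radial $g$, the equation $\frac12\Delta h+\beta\cdot\nabla h=g-\int g\pi$ has the radial solution
$$h'(t)=\frac2{t^{d-1}\pi(t)}\int_0^t\Big(g(s)-\int g\pi\Big)s^{d-1}\pi(s)\,ds.$$
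We claim that $|h'|\le C\|g\|_\infty$ uniformly in $T$. Near zero, $\pi$ is bounded above and below. Elsewhere, replace $\int_0^t$ by $-\int_t^\infty$, and use that $\pi$ is nonincreasing with $(\log\pi)'\le-1$ beyond $\varrho+1$. This proves the claim.

Itô's formula for $h(X)$, with (14) and $N\ge r$, now yields
$$\Big|\mathsf{Av}[g(X)]-\int g\pi\Big|\le C\|g\|_\infty\,\varsigma^{-4}/r. \tag{15}$$
Apply this to $\|\beta\|^2$, cut off beyond radius $\varrho+1$, so that $\|g\|_\infty\le C\varsigma^{-4}$. The remainder is negligible by (14). Convolution does not increase Fisher information, so $\int\|\beta\|^2\pi\le\int\|\nabla\phi\|^2$. Also $\beta(X+\xi_i)-\beta(X)\to0$ in time-averaged mean square. Therefore
$$\bar{\mathbb E}\int_0^T\|a\|^2dt=\frac{\sigma^2N}n\sum_i\mathsf{Av}\|\beta(X+\xi_i)\|^2\le\sigma^2N\Big(\int\|\nabla\phi\|^2+o(1)\Big). \tag{16}$$

**Step 5: the information cost of (12).** By Lemma 2(II) and concavity,
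$$\bar{\mathbb E}D(m_i)\le(1+\epsilon)\,r^d\int\Gamma(\ell\,\pi_i).$$
Here $\pi_i$ is the time-averaged density of $X+\xi_i+Y/r$, with $Y\sim\eta$ independent. By (15), the radial law of $\pi_i$ converges weakly to that of $\phi^2$. By (14) and Chebyshev's inequality, for large $T$,
$$\int_{\|y\|>\varrho+t}\pi_i\le C/(rt)^2\qquad\text{for all }t\ge\epsilon.$$

Divide the ball of radius $\varrho+\epsilon$ into finitely many annuli. Apply Jensen's inequality on each, let $T\to\infty$, and then refine the partition. By regular variation, this ball contributes at most $r^d\Gamma(\ell)\big(\int\phi^{2\alpha}+O(\epsilon)+o(1)\big)$.

Between the radii $\varrho+\epsilon$ and $\varrho+t$, use $\Gamma(y)\le\epsilon'y+C_{\epsilon'}$. The contribution is at most $C\epsilon'N/\epsilon^2+O(r^d)$. Beyond $\varrho+t$, use $\Gamma(y)\le\kappa y$, which gives $CN/t^2$. Since $\epsilon'$ and $1/t$ are arbitrarily small, these two regions contribute $o(N)$.

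Letting $\epsilon\to0$, we get $2\bar{\mathbb E}\gamma_T\le N(\int\phi^{2\alpha}+o(1))$. Combine this with (16) in (7). ∎

### C. Forces that depend on position and velocity

**Theorem 3.** *Let Assumptions 1 and 2 hold with $x_i=p_i$ and a Matérn kernel of smoothness $\nu$. Then*
$$\min_u\mathcal R_T(u)\asymp T^\theta,\qquad\theta=1-\frac\nu{\nu+d+2d\nu}.$$
*This order is attained by the decentralized law (5) with $a_i=-r^{-2}v_i-r^{-4}q_i$, where $r=\lceil T^{(1-\theta)/2}\rceil$.*

*Proof:* Rescale time by $r^2$, velocity by $r$ and position by $r^3$. Put $N=T/r^2$ and $\ell=T/r^{4d}$. Since $\alpha=d/(\nu+d)$, we have $\ell\to\infty$ and $N\asymp r^{4d}\Gamma(\ell)\asymp T^\theta$.

For the lower bound, repeat Step 1 in $\mathbb R^{2d}$ with $\tau'=\frac14$, $F(y)=\min(y,1)$ and $1/b$ an integer. Concavity gives $\Gamma(\ell y)\ge\Gamma(\ell)F(y)$. Keep only agent 1, and fold its rescaled histogram $h$ onto the unit torus. For each $\epsilon>0$ and a suitable $b$, we obtain
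$$\mathbb E^0e^{-\gamma_T}\le e^{\epsilon N}\mathbb E^0\exp\Big(-cN\int\min(h,1)\Big),$$
with $c$ independent of $\epsilon$.

The integral equals $|E|$ plus the fraction of time spent outside $E$, where $E=\{h\ge1\}$. This set is one of $e^{O(r^{4d})}=e^{o(N)}$ unions of cells. Fix one of them and condition on the internal path.

Given the past at an integer time, the folded state has a density bounded by a constant $C_0$ throughout the second half of the next unit interval. If $|E|\le1/(2C_0)$, the conditional expected time outside $E$ in that unit interval is at least $\frac14$. Iterating over the intervals, $E$ contributes at most $e^{-c'N}$. If $|E|>1/(2C_0)$, the same bound is immediate. Summing over $E$ and taking $\epsilon<c'/2$ gives $\Lambda_T\ge cN$.

For the upper bound, work under $\bar{\mathrm P}$. The rescaled mean solves a stable linear equation that does not depend on $T$, so all its moments are bounded. Adding $\frac12r^{-4}\|\tilde q\|^2$ to the energy in (2) gives $\mathsf{Av}\|\delta\|^2\le C$ and $\bar{\mathbb E}\|\delta(T)\|^2\le CT$.

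The function $\tilde q^\top\delta+\frac12\tilde q^\top(\mathcal L+r^{-2}I)\tilde q$ is at least $-C\|\delta\|^2$. Its drift is
$$\|\delta\|^2-\tilde q^\top\nabla V-r^{-4}\|\tilde q\|^2,$$
and $\tilde q^\top\nabla V=\sum e_{ij}\|q_i-q_j\|^2\ge-C$. Hence $\mathsf{Av}\|\tilde q\|^2\le Cr^4$, and the steering cost is $O(N)$.

Now apply Lemma 2(II) as in Step 5, and split the density using subadditivity of $\Gamma$. The event that $\|\delta_i\|>r$, $\|\tilde q_i\|>r^3$ or $\|Y\|>r$ has time-averaged probability $O(r^{-2})$. It contributes $O(\kappa T/r^2)=O(N)$.

On the complement, the rescaled density has bounded moments of every order. By Hölder's inequality, the integral of its $\alpha$-th power is bounded. As $\Gamma(y)\le Cy^\alpha$, this part contributes $O(r^{4d}\ell^\alpha)=O(N)$. Formula (7) completes the proof. ∎

### D. The certainty-equivalent law

**Theorem 4.** *Let Assumptions 1–3 hold, and let $u=u^0-\mu_t(p)$. If $x_i=v_i$ and $d=2$, then*
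$$\mathcal R_T(u)\asymp T\,\frac{\Gamma(\log T)}{\log T}=o(T).$$
*If $x_i=v_i$ and $d=3$, or if $x_i=p_i$ and $d\in\{2,3\}$, then $\mathcal R_T(u)\asymp T$.*

**Remark 5.** Linear regret does not mean that the formation breaks up. For this law $\bar{\mathrm P}=\mathrm P^0$, so the path has the ideal law once the force is averaged over the prior. It means that the uncompensated force does not tend to zero in time-averaged mean square. The reason is that the common velocity is recurrent in the plane and transient in space.

*Proof:* By (7), $\mathcal R_T=2\sigma^2\mathbb E^0\gamma_T\le CT$.

For the lower bounds, Lemma 3 with $\tau'=\frac14$ and Jensen's inequality give $\mathbb E^0\gamma_T\ge c\,\mathbb E^0\int\Gamma(w)$. Here $w\le w_1$ keeps only the middle third of each block, so it has mass $T/3$.

The function $\Gamma(y)/y$ is convex and decreasing, since $\log(1+sy)/y=\int_0^s(1+ty)^{-1}dt$. By Jensen's inequality,
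$$\mathbb E^0\int\Gamma(w)\ge\frac T3\,\frac{\Gamma(\bar w)}{\bar w},\qquad\bar w=\frac3T\,\mathbb E^0\int w^2.$$
Expand $\int w^2$ as a double integral over times $t,t'$. Times in the same block contribute $O(1)$ per block.

For different blocks, conditional independence bounds the expected integrand by the supremum of the density of $x_1(t)-x_1(t')$. Conditioning on the internal path and on the past bounds this by $C|t-t'|^{-d/2}$ if $x_i=v_i$, and by $C|t-t'|^{-2d}$ if $x_i=p_i$. So $\bar w\le C\log T$ in the planar velocity case, and $\bar w\le C$ in the others. All the lower bounds follow.

For the planar upper bound, let $\mathcal W$ be the set of points within distance $T^{1/4}$ of the path of $\bar v$. The planar Wiener sausage of unit radius has expected area $O(t/\log t)$ at time $t$ [29]. By scaling, $\mathbb E^0|\mathcal W|\le CT/\log T$.

By (3) and Chebyshev's inequality, the expected mass of $m_i*\eta$ outside $\mathcal W$ is $O(\sqrt T)$. Lemma 2(II) and Jensen's inequality give
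$$\mathbb E^0D(m_i)\le C\,\mathbb E^0\big[|\mathcal W|\,\Gamma(T/|\mathcal W|)\big]+C\sqrt T.$$
Since $y\mapsto y\Gamma(T/y)$ is concave and increasing, this is at most $CT\,\Gamma(\log T)/\log T$. ∎

## VI. Examples

### A. Constant forces

If $k\equiv k_0$, then $\gamma_T$ is deterministic. By Theorem 1, certainty equivalence is optimal, with regret $dn\sigma^2\log(1+k_0T/\sigma^2)$. This is the logarithmic law familiar from parametric adaptive regulation [30].

### B. Squared exponential kernel in the plane

Let $k(v,v')=k_0e^{-\|v-v'\|^2/(2l^2)}$ and $d=2$. Then $\Gamma(y)\sim(\log y)^2/(4\pi l^2)$. Equation (11) gives $N^2=2\sigma^2T\,\Gamma(\ell)$, with $\log\ell\sim\frac12\log T$.

By the Faber–Krahn inequality, $\chi=2\sqrt\pi\,j_0$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$. Therefore
$$\min_u\mathcal R_T(u)\sim\frac{j_0\,\sigma^3}{\sqrt2\,l}\sqrt T\log T.$$
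For each fixed flock, the leading term does not involve the graph, the desired distances, the amplitude $k_0$ or the number of agents.

### C. Orders of growth

| Force and kernel | $d$ | Optimal regret | Certainty equivalence |
|---|---|---|---|
| $f_i(v_i)$, squared exponential | 2 | $T^{1/2}\log T$ | $T(\log\log T)^2/\log T$ |
| $f_i(v_i)$, squared exponential | 3 | $T^{3/5}\log T$ | $T$ |
| $f_i(v_i)$, Matérn $5/2$ | 2 | $T^{7/12}$ | $T/(\log T)^{5/7}$ |
| $f_i(v_i)$, Matérn $5/2$ | 3 | $T^{21/31}$ | $T$ |
| $f_i(q_i,v_i)$, Matérn $5/2$ | 2 | $T^{24/29}$ | $T$ |
| $f_i(q_i,v_i)$, Matérn $5/2$ | 3 | $T^{36/41}$ | $T$ |

## VII. Conclusions

With white noise in the dynamics, continuous observation and a known GP prior, the least cost of learning to flock is given by one exponential moment of the information gain along the ideal motion. The same number is the best constant for transferring probability bounds to forces in the RKHS. For the stationary kernels considered here, subtracting the posterior mean is far from optimal, and a weak local steering term achieves the optimal growth. Sampled observations, an unknown horizon and the leading constant for position-dependent forces are not treated.
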